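# A short proof of global convergence for a sufficient descent three-term conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Lotfi and Hosseini [1] for their three-term conjugate gradient method with the strong Wolfe line search. If the objective function is continuously differentiable and its initial level set is bounded, then the method either reaches a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$. The Lipschitz condition on the gradient assumed in [1] is not needed. The usual analysis of blocks of iterations is replaced by a one-step inequality for a weighted length of the search direction.

2020 *Mathematics Subject Classification.* 90C30.

*Keywords.* Unconstrained optimization; Three-term conjugate gradient method; Weighted length; Global convergence.

## 1. Introduction

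Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. Conjugate gradient (CG) methods for the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

produce iterates

$$x_{k+1}=x_k+\alpha_kd_k,\quad k\ge0, \tag{2}$$

in which the direction $d_k$ is built from $g_k=g(x_k)$ and the previous direction. Throughout, the step length $\alpha_k>0$ obeys the strong Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k, \tag{3}$$

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|, \tag{4}$$

with $0<\delta<\frac12$ and $\delta<\sigma<1$. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and $\|\cdot\|$ is the Euclidean norm.

For methods of Polak–Ribière type on nonconvex functions, the standard convergence argument is due to Gilbert and Nocedal [2]. It supposes that the gradients stay away from zero and has four stages:

1. Establish Zoutendijk's condition [3].
2. Deduce that the unit vectors $u_k=d_k/\|d_k\|$ satisfy $\sum\|u_k-u_{k-1}\|^2<\infty$.
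3. Use the boundedness of the level set to limit the steps in a block of nearly parallel iterations.
4. Estimate products of CG parameters over such blocks to control $\|d_k\|$.

Dai and Liao [4], Hager and Zhang [5], and Narushima, Yabe and Ford [6] adapted this scheme to their methods, and it remains in use in recent work such as [7]. Lotfi and Hosseini [1, Theorem 3.4] applied it to a three-term method, assuming a bounded level set and a Lipschitz continuous gradient. They cite the first stage, prove the second, and refer to the proof of [5, Theorem 3.2] for the last two.

In this paper, we prove their theorem without any of the four stages and without the Lipschitz assumption. The proof uses no convergence result from the literature. Section 2 recalls the method and explains the idea, Section 3 contains the proof, and Section 4 gives conclusions.

## 2. Motivation and algorithm

Cheng et al. [8] added a Dai–Liao term [4] to the modified Liu–Storey parameter of [9], obtaining

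$$\beta_k=b_k-t\,\frac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad b_k=\frac{g_k^T\left(g_k-\frac{\|g_k\|}{\|g_{k-1}\|}g_{k-1}\right)}{-d_{k-1}^Tg_{k-1}}, \tag{5}$$

where $t>0$. These are $\beta_k^{MLS-DL}$ and $\beta_k^{MLS}$ in the notation of [1]. Lotfi and Hosseini placed this parameter in a three-term direction of the kind studied in [6]:

$$d_k=-g_k+\beta_kP_kd_{k-1},\qquad P_k=I-\frac{g_kg_k^T}{\|g_k\|^2}. \tag{6}$$

**Algorithm 2.1** ([1], with zero stopping tolerance).

*Step 0:* Fix $t$, $\delta$, $\sigma$ as above and $x_0\in\mathbb R^n$. Put $d_0=-g_0$ and $k=0$.

*Step 1:* If $g_k=0$, stop.

*Step 2:* If $k\ge1$, form $d_k$ from (5) and (6).

*Step 3:* Find $\alpha_k>0$ satisfying (3) and (4), update by (2), increase $k$ by one, and return to Step 1.

The matrix $P_k$ is the orthogonal projection onto $g_k^\perp$. Hence

$$g_k^Td_k=-\|g_k\|^2, \tag{7}$$

and (4) gives

$$|g_k^Td_{k-1}|\le\sigma\|g_{k-1}\|^2,\qquad d_{k-1}^Ty_{k-1}\ge(1-\sigma)\|g_{k-1}\|^2. \tag{8}$$

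In particular, the denominators in (5) are positive.

The difficulty in the analysis is to bound $d_k$ when the gradients stay away from zero. In that case $d_k$ equals $b_kd_{k-1}$ up to a bounded error. The factor $b_k$ is small after a short step, but it may exceed one after a long step. We therefore measure a direction $d$ at a point $x$ by the weighted length

$$N(x,d)=\|d\|\exp\left(-c\,\frac{x^Td}{\|d\|}\right),\qquad N(x,0)=0, \tag{9}$$

where $c>0$. For $x$ in a bounded set, this is comparable to $\|d\|$. Moving $x$ a distance $\ell$ along $d$ multiplies it by exactly $e^{-c\ell}$. For large $c$, a long step thus offsets the large factor $b_k$ that it causes.

Several ingredients come from earlier work. The insight that a bounded level set limits long steps in a persistent direction is Gilbert and Nocedal's, and the bound on $b_k$ in Lemma 3.1 is a form of their Property (∗). Splitting $d_k$ into a nonnegative multiple of $d_{k-1}$ and a bounded remainder follows [4, 5], and our remainder is the vector $w_k$ of [1]. Exponential weights that produce a contraction go back to Bielecki [10], and $x^Td/\|d\|$ is familiar as an escape function in scattering theory. Our contribution is the use of (9) in Lemma 3.2, which we have not seen in the CG literature.

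## 3. Convergence Analysis

Besides continuous differentiability of $f$, we need one hypothesis.

**Assumption 3.1.** The set $\mathcal L=\{x\in\mathbb R^n: f(x)\le f(x_0)\}$ is bounded.

**Remark 3.1.** The set $\mathcal L$ is then compact, and by (3) and (7) it contains all iterates. So $f$ is bounded below, $g$ is uniformly continuous on $\mathcal L$, and there are constants $B,M>0$ with $\|x\|\le B$ and $\|g(x)\|\le M$ on $\mathcal L$.

**Lemma 3.1.** *Under Assumption 3.1, suppose that Algorithm 2.1 generates an infinite sequence with $\|g_k\|\ge\mu>0$ for all $k$. Then there are constants $c,W>0$ such that, for all $k\ge1$,*

$$d_k=b_kd_{k-1}+w_k,\qquad 0\le b_k\le\tfrac12e^{c\|s_{k-1}\|},\qquad\|w_k\|\le W. \tag{10}$$

*Proof.* By (5) and (7),

$$b_k=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}\left(1-\frac{g_k^Tg_{k-1}}{\|g_k\|\|g_{k-1}\|}\right),\qquad\text{so}\qquad 0\le b_k\le\frac{2\|g_k\|^2}{\|g_{k-1}\|^2}\le\frac{2M^2}{\mu^2}. \tag{11}$$

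This expression for $b_k$ is a continuous function of the pair $(x_k,x_{k-1})$, with both points ranging over the compact set $\{x\in\mathcal L:\|g(x)\|\ge\mu\}$. It vanishes when the two points coincide. By uniform continuity, there is $\rho>0$ such that $b_k\le\frac12$ whenever $\|s_{k-1}\|\le\rho$. Choosing $c$ with $e^{c\rho}=4M^2/\mu^2$ gives the bound on $b_k$ in (10) for short and long steps alike.

Since $(g_k^Ts_{k-1})d_{k-1}=(g_k^Td_{k-1})s_{k-1}$, equations (5) and (6) yield

$$w_k:=d_k-b_kd_{k-1}=-g_k-b_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}\,g_k-t\,\frac{g_k^Td_{k-1}}{d_{k-1}^Ty_{k-1}}\,P_ks_{k-1}.$$

By (8), (11) and $\|s_{k-1}\|\le2B$, the three terms have norms at most $M$, $2\sigma M$ and $2Bt\sigma/(1-\sigma)$. Take $W$ to be the sum of these numbers. □

The next lemma is the main step. It does not involve $f$ or the line search.

**Lemma 3.2.** *Let $x_k,d_k\in\mathbb R^n$ satisfy (2) with $\alpha_k>0$ and $\|x_k\|\le B$ for all $k$. If (10) holds for some scalars $b_k$, vectors $w_k$ and constants $c,W>0$, then $\{d_k\}$ is bounded.*

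*Proof.* Define $N$ by (9). Directly from the definition, for $\alpha,b\ge0$,

$$N(x+\alpha d,\,bd)=b\,e^{-c\|\alpha d\|}N(x,d). \tag{12}$$

Let $\|x\|\le B$. At $d\ne0$, with $u=d/\|d\|$, we have

$$\nabla_dN(x,d)=e^{-cx^Tu}\left(u-c(I-uu^T)x\right),$$

whose norm is at most $C=(1+cB)e^{cB}$. As $N(x,\cdot)$ is also continuous at the origin, it is Lipschitz continuous on $\mathbb R^n$ with constant $C$.

Put $N_k=N(x_k,d_k)$. The Lipschitz bound, (12) and (10) give

$$N_k\le N(x_k,b_kd_{k-1})+CW=b_ke^{-c\|s_{k-1}\|}N_{k-1}+CW\le\tfrac12N_{k-1}+CW. \tag{13}$$

By induction, $N_k\le\max\{N_0,2CW\}$ for all $k$. Finally, $\|d_k\|\le e^{cB}N_k$. □

**Theorem 3.3.** *Let $f$ be continuously differentiable and let Assumption 3.1 hold. Then Algorithm 2.1 either stops at some $k$ with $g_k=0$, or generates a sequence with*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* If neither alternative holds, there is $\mu>0$ with $\|g_k\|\ge\mu$ for all $k$. By Lemmas 3.1 and 3.2, $\{d_k\}$ is bounded. From (3) and (7),

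$$\delta\mu^2\alpha_k\le f(x_k)-f(x_{k+1})\to0,$$

because $\{f(x_k)\}$ is decreasing and bounded below. Hence $s_k=\alpha_kd_k\to0$, and $y_k\to0$ by the uniform continuity of $g$ on $\mathcal L$. Now (8) gives

$$0<(1-\sigma)\mu^2\le d_k^Ty_k\to0,$$

a contradiction. □

Theorem 3.3 contains [1, Theorem 3.4], for the same range of $t$, $\delta$ and $\sigma$. It also shows that the stopping test $\|g_k\|_\infty<\varepsilon$ used in [1] is met after finitely many iterations, for every $\varepsilon>0$.

**Remark 3.2.** Lemma 3.2 also replaces stages 2–4 in the original setting of [2]. There $d_k=-g_k+\beta_kd_{k-1}$ with $\beta_k\ge0$, and the iterates and gradients are bounded. When the gradients stay away from zero, Property (∗) provides $b>1$ and $\lambda>0$ such that $\beta_k\le b$ always, and $\beta_k\le1/(2b)$ if $\|s_{k-1}\|\le\lambda$. Then (10) holds with $b_k=\beta_k$, $w_k=-g_k$ and $e^{c\lambda}=2b$, so the directions are bounded.

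## 4. Conclusions

We proved that the three-term method of Lotfi and Hosseini, with the strong Wolfe line search, reaches a stationary point or satisfies $\liminf\|g_k\|=0$ for every continuously differentiable function with a bounded initial level set. The single inequality (13) takes the place of the direction-change lemma and the block estimates, and neither Zoutendijk's condition nor a Lipschitz gradient is required. The separate r-linear rate result for uniformly convex functions and the numerical experiments of [1] were not revisited here.
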